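# On the support recovery of the Lasso without signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemitabar, Amini and Talwalkar observed a dichotomy for marginal regression when the signs of the coefficients need not be recovered. Its incoherence condition is necessary once the spread $R$, the ratio of the largest to the smallest nonzero magnitude, reaches $2$. We ask what the corresponding critical spread is for the Lasso. For $s$ relevant variables whose covariance has condition number at most $\kappa$, we show that it is $(1+o(1))\frac{\kappa-1}{2\sqrt\kappa}\sqrt s$. Above this value, the Lasso path contains the true support for all coefficient vectors in the class if and only if the Lasso incoherence is at most $1$. Below it, the Lasso can find the support by getting signs wrong. For $R=s^\alpha$, the largest tolerable incoherence tends to exactly $3$ when $1/4<\alpha<1/2$ and is unbounded as $\alpha\to0$, even for nearly orthogonal designs. With condition number $O(s)$, the incoherence condition need not be necessary at any spread.

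**Keywords:** support recovery; Lasso; irrepresentable condition; sign consistency; marginal regression

## 1 Introduction

The selection performance of the Lasso is usually summarized by the *Lasso incoherence*
$$L(\Sigma)=\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty ,$$
where $\Sigma$ is the covariance of the design and $S$ is the true support. The irrepresentable condition $L(\Sigma)\le1$ is necessary and sufficient for recovering, uniformly, the support *together with the signs*. It does not depend on the magnitudes of the coefficients.

Kazemitabar, Amini and Talwalkar (2019) studied marginal regression (MR) without the sign requirement, over coefficients of spread at most $R$. They proved that their MR incoherence condition is necessary and sufficient for $R\ge2$, and reported that it is only sufficient for $R<2$. They also remarked that they knew of no sign-free characterization for the Lasso. This suggests a question: *does the Lasso have a critical spread, and how much incoherence can it tolerate below it?*

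We find that it has one, which grows with the sparsity $s$. Our results are as follows.

- The critical spread is asymptotically $\frac{\kappa-1}{2\sqrt\kappa}\sqrt s$, for condition numbers $\kappa$ up to $s^{1/10}$. Above it, $L(\Sigma)\le1$ is necessary and sufficient for support recovery with no sign requirement.
- For spreads between $s^{1/4}$ and $s^{1/2}$, the best necessary condition has the constant $3$ in place of $1$. Both exponents are sharp.
- At any fixed spread, uniform support recovery is compatible with arbitrarily large $L(\Sigma)$, even when $\Sigma$ is arbitrarily close to the identity in operator norm.
- Some bound on $\kappa$ is needed. There are designs with $L(\Sigma)>1$ whose Lasso path contains $S$ for *every* coefficient vector with support $S$.

**Related work.** The irrepresentable condition goes back to Fuchs (2005), Zhao and Yu (2006), Zou (2006) and Wainwright (2009), among others. Its uniform version appears in Genovese et al. (2012), and Tardivel and Bogdan (2018) give sharp bounds on the probability of sign recovery. Zhao and Yu adopt sign consistency in order to exclude solutions with the right zeros and reversed signs, which are the subject of this paper.

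The closest sign-free results we know are Zou (2006, Theorem 1) and van de Geer and Bühlmann (2009, Lemma 6.2). They show that correct selection forces the irrepresentable inequality at *some* sign vector. The latter identify it with the true sign vector when the coefficients are large relative to the penalty. We make no assumption on the penalty, and so must control the whole path. Signed recovery by screening at bounded spread was characterized by Wang, Leng and Dunson (2015). Two-stage selectors such as that of Javanmard and Montanari (2013) avoid the irrepresentable condition by pruning the Lasso support, whereas we study the Lasso support itself.

Our proofs use the dual description of the Lasso (Osborne, Presnell and Turlach, 2000), projection estimates of the kind used in safe screening (Wang, Wonka and Ye, 2015), and the standard leave-one-out device. That one Lasso path can pass through very many sign patterns is known from Mairal and Yu (2012).

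**Notation.** For a matrix, $\|\cdot\|_\infty$ is the maximum absolute row sum and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_F$ for the indicator of a set $F$. A sign vector is an element of $\{\pm1\}^s$, and $\operatorname{sign}(0)=1$. Vectors supported on $S$ are identified with elements of $\mathbb R^s$. Throughout,
$$\tau=\tau(\kappa)=\frac{\kappa-1}{2\sqrt\kappa},\qquad\text{so that}\qquad \sqrt{1+\tau^2}=\frac{\kappa+1}{2\sqrt\kappa}.$$

## 2 Selection by the Lasso

We state the results at the population level and then pass to samples. The longer proofs are in Appendix A.

### 2.1 The Lasso at the population level

Let $Y=\beta^TX+\zeta$. Here $X\in\mathbb R^p$ is centered with covariance $\Sigma$, $\Sigma_{ii}=1$, and the noise $\zeta$ is centered, square integrable and uncorrelated with $X$. Fix $S\subsetneq[p]$ of size $s$ with $\Sigma_{SS}$ nonsingular. For $R\in[1,\infty]$, let
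$$\Gamma_R=\Big\{\beta:\ \operatorname{supp}\beta=S,\ \ \max_{i\in S}|\beta_i|\le R\min_{i\in S}|\beta_i|\Big\}.$$
The population Lasso minimizes $\frac12\mathbb E(Y-b^TX)^2+\lambda\|b\|_1$ over $b\in\mathbb R^p$.

**Definition 1 (Support recovery).** We write $\Sigma\in \mathrm{SR}(R)$ if, for every $\beta\in\Gamma_R$, there is $\lambda>0$ for which the population Lasso has a solution with support $S$. The *tolerable incoherence* $\Lambda(s,R,\kappa)$ is the supremum of $L(\Sigma)$ over all $p$ and all $\Sigma\in\mathrm{SR}(R)$ such that $\Sigma_{SS}$ has condition number at most $\kappa$.

The definition is invariant under rescaling $\beta$, so a minimum signal strength would play no role. Clearly $\Lambda$ is nonincreasing in $R$.

Let $w_k=\Sigma_{SS}^{-1}\Sigma_{Sk}$ for $k\notin S$, so that $L(\Sigma)=\max_k\|w_k\|_1$. Call a sign vector $z$ *admissible* if $|\langle w_k,z\rangle|\le1$ for all $k\notin S$. Fix a positive multiple $M$ of $\Sigma_{SS}^{-1}$. We say that $\beta$ *visits* $z$ at time $t>0$ if
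$$z_i\big(t\beta_i-(Mz)_i\big)>0\qquad\text{for all }i\in S.\tag{1}$$

**Lemma 1.** The Lasso has a solution with support $S$ for some $\lambda>0$ if and only if $\beta$ visits an admissible sign vector.

*Proof.* A vector $b$ with support $S$ and signs $z$ is optimal exactly when $b_S=\beta_S-\lambda\Sigma_{SS}^{-1}z$ and $|\Sigma_{kS}(\beta_S-b_S)|\le\lambda$ for all $k\notin S$. The first condition is compatible with the signs $z$ exactly when (1) holds, with $t$ proportional to $1/\lambda$. The second is then admissibility. ∎

Every $\beta$ visits $\operatorname{sign}\beta$ at large times. Hence $L(\Sigma)\le1$ implies $\Sigma\in\mathrm{SR}(\infty)$, and $\Lambda\ge1$. Our main result says when the converse holds.

**Theorem 1 (Critical spread).** For every $\epsilon\in(0,1)$ there is $s_0$ such that the following hold for $s\ge s_0$ and $1+\epsilon\le\kappa\le s^{1/10}$.

(a) Let $R\ge(1+\epsilon)\tau\sqrt s$, and let $\Sigma_{SS}$ have condition number at most $\kappa$. Then $\Sigma\in\mathrm{SR}(R)$ if and only if $L(\Sigma)\le1$.

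(b) If $R\le(1-\epsilon)\tau\sqrt s$, then $\Lambda(s,R,\kappa)>1$.

All our constructions have a single irrelevant variable. Given $\Sigma_{SS}$ and a vector $w$ with $w^T\Sigma_{SS}w<1$, we *adjoin* $w$ by letting this variable be $w^TX_S$ plus independent noise, with total variance $1$. Then $\Sigma\succ0$ and $L(\Sigma)=\|w\|_1$. The next example proves part (b).

**Example 1 (A star).** Let $s\ge\kappa+3$. Give $X_1$ correlation $-\tau/\sqrt{s-1}$ with each of $X_2,\dots,X_s$, and give the latter pairwise correlation $2\tau^2/(s-2)$. Let $f=(\mathbf 1-e_1)/\sqrt{s-1}$. On the span of $e_1$ and $f$, the matrices $\Sigma_{SS}$ and $M=(1+\tau^2)\Sigma_{SS}^{-1}$ act as
$$\begin{pmatrix}1&-\tau\\-\tau&1+2\tau^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+2\tau^2&\tau\\ \tau&1\end{pmatrix}.$$
The first has eigenvalues $(\kappa+1)/2$ and $(\kappa+1)/(2\kappa)$. The remaining eigenvalue of $\Sigma_{SS}$ is $1-2\tau^2/(s-2)$, which lies between them. So the condition number is $\kappa$.

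Adjoin $w=\mathbf 1/(s-1)$. Then $L(\Sigma)>1$, but only $\pm\mathbf 1$ are inadmissible. For $z=(-1,1,\dots,1)$,
$$(Mz)_1=\tau\sqrt{s-1}-1-2\tau^2,\qquad (Mz)_i=1-\tau/\sqrt{s-1}\quad(i\ge2).$$
Suppose that $R<\tau\sqrt{s-1}-1-2\tau^2$. Then every $\beta\in[1,R]^s$ visits $z$ at time $1$, and $-\beta$ visits $-z$. Vectors with mixed signs visit their own sign vector. Hence $\Sigma\in\mathrm{SR}(R)$. For instance, $\kappa=4$ and $s=101$ allow $R=5$. In the range of Theorem 1 we have $1+2\tau^2=o(\tau\sqrt s)$, which gives part (b).

The violation in Example 1 is slight. Further below the critical spread, it can be much larger.

**Theorem 2 (Tolerable incoherence).** Fix $\kappa>1$ and an integer $J\ge1$. Let $s\to\infty$, with $R\geq1$ depending on $s$.

(a) If $R\ge s^\alpha$ for a fixed $\alpha>1/(2J)$, then $\limsup\Lambda(s,R,\kappa)\le2^J-1$.

(b) If $R=o(s^{1/(2J^2)})$, then $\liminf\Lambda(s,R,\kappa)\ge2^{J+1}-1$. This is achieved by designs with $\|\Sigma-I\|_{\rm op}\to0$.

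(c) If $R=o(s^{1/4})$, then $\liminf\Lambda(s,R,\kappa)\ge4$.

For $R=s^\alpha$ this gives the following picture, for every fixed $\kappa>1$.

| Exponent | $\Lambda(s,s^\alpha,\kappa)$ as $s\to\infty$ |
|---|---|
| $\alpha>1/2$ | equals $1$ |
| $1/4<\alpha<1/2$ | tends to $3$ |
| $1/6<\alpha<1/4$ | between $4-o(1)$ and $7+o(1)$ |
| $0<\alpha\le1/6$ | bounded, but not uniformly in $\alpha$ |
| $\alpha=0$ | tends to $\infty$ |

Next we show that a polynomial bound on $\kappa$ is needed in Theorem 1.

**Theorem 3 (Unbounded spread).** There is an absolute constant $C$ such that, for every $s\ge9$, some $\Sigma\in\mathrm{SR}(\infty)$ has $L(\Sigma)>1$ and on-support condition number at most $Cs$.

Finally, we record two bounds that hold for every $s$.

**Proposition 1.** (a) If $\kappa\le2$ and $R\ge\max\{1,2\tau\sqrt s\}$, then $\Lambda(s,R,\kappa)=1$.

(b) For every $\kappa$, $\Lambda(s,\infty,\kappa)\le(\kappa+1)/(2\sqrt\kappa)$.

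Part (a) covers all designs whose restricted isometry constant of order $s$ is at most $1/3$.

### 2.2 The Lasso under sampling

The sample Lasso replaces the expectation by an average over $n$ i.i.d. observations.

**Corollary 1.** Fix a design constructed in Example 1, Theorem 2(b,c) or Theorem 3, and fix $\beta$ in the corresponding class $\Gamma_R$. For a suitable $\lambda>0$, the sample Lasso selects exactly $S$ with probability tending to $1$ as $n\to\infty$.

*Proof.* In each construction $\Sigma\succ0$, and $\beta$ visits some $z$ with $|\langle w,z\rangle|<1$. The inequalities in the proof of Lemma 1 are therefore strict. They persist when $\Sigma$ and $\operatorname{cov}(X,Y)$ are slightly perturbed, and the law of large numbers applies. ∎

## 3 Comparison with other selection methods

Kazemitabar et al. place the Lasso and orthogonal matching pursuit (OMP) in the same class, since both are governed by $L(\Sigma)$; see also Tropp (2004). Without signs the two methods separate. Let $r=\Sigma\beta$, so that $r_k=\langle w_k,r_S\rangle$. If $\|w_k\|_1>1$ and $\beta_S$ is near $\Sigma_{SS}^{-1}\operatorname{sign}w_k$, then $|r_k|>\|r_S\|_\infty$, and OMP errs at its first step. So on the designs of Theorem 3, OMP fails on an open set of coefficients, while the Lasso path always contains $S$.

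The contrast with MR lies in the size of the critical spread. For MR the sign-free problem can depart from the incoherence condition only when $R<2$, whatever the design. For the Lasso it can do so up to spreads of order $\sqrt s$, on arbitrarily well-conditioned designs.

The penalty in Definition 1 may depend on $\beta$, as it does in the signed result of Kazemitabar et al. If $\Sigma\succ0$ and $s$ is known, as in their setting, this needs no oracle. When $S$ is on the path, it is the support of size $s$ with the smallest least-squares error.

## 4 Discussion and extensions

For large, moderately conditioned designs, the sign requirement in the theory of the Lasso is harmless above the spread $\tau\sqrt s$. Below that spread it changes the answer. The Lasso succeeds there by reversing signs, so a correct support does not certify the directions of the effects.

Three gaps remain. Our bounds on $\Lambda(s,s^\alpha,\kappa)$ do not match for $0<\alpha\le1/4$, and as $\alpha\to0$ they only place $\log\Lambda$ between the orders $\alpha^{-1/2}$ and $\alpha^{-1}$. The condition number at which the critical spread ceases to exist is only located between $s^{1/10}$ and $Cs$. We also do not know whether $\Lambda(s,\infty,\kappa)$ is bounded by an absolute constant.

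## A Proofs

### A.1 Proof of Theorem 1

In all proofs of upper bounds on $\Lambda$, scale $M$ so that $I\preceq M\preceq\kappa I$. Put $H=M-I$ and $\|v\|_M^2=v^TMv$. Then
$$\|v\|_2\le\|v\|_M,\qquad \|Hv\|_2\le\|Mv\|_2\le\sqrt\kappa\,\|v\|_M\le\kappa\|v\|_2.\tag{2}$$
Since $(M-I)(\kappa I-M)\succeq0$, every sign vector satisfies $\|Mz\|_2^2+\kappa s\le(\kappa+1)\|z\|_M^2$. The AM–GM inequality turns this into Kantorovich's inequality,
$$\sqrt s\,\|Mz\|_2\le\sqrt{1+\tau^2}\,\|z\|_M^2.\tag{3}$$

For $b\in\mathbb R^s$, define
$$u(b)=\operatorname*{argmin}_{u\in[-1,1]^s}\ \tfrac12\|u\|_M^2-\langle b,u\rangle,\qquad x(b)=b-Mu(b).$$
The minimizer is characterized by
$$x_i>0\ \Rightarrow\ u_i=1,\qquad x_i<0\ \Rightarrow\ u_i=-1.\tag{4}$$
Thus $\beta$ visits $z$ at time $t$ if and only if $u(t\beta)=z$ and $x(t\beta)$ has no zero entry.

We need a vector $\beta$ that visits no sign vector except its own. The first lemma handles times $t\ge1$.

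**Lemma 2.** Let $m=M\mathbf 1$. If $\beta_i\ge\max\{m_i-2,0\}$ for all $i$, then $\beta$ visits no $z\ne\mathbf 1$ at any time $t\ge1$.

The second lemma is the main step. It removes all visits at times $t\le1$ by shrinking a few coordinates, which take turns being zero along the path.

**Lemma 3.** Fix $\delta\in(0,1/10]$. Let $s\ge s_0(\delta)$, $\kappa\le s^{1/10}$ and $\|\beta\|_\infty\le s$. Write
$$c_t=Mu(t\beta),\qquad E_t=\|u(t\beta)\|_M^2/s.$$
For $t\in(0,1]$, let $D_t\subset[s]$ be arbitrary sets with $|D_t|\le s^{3/4}$. Then there is a vector $\beta'$ with the same signs as $\beta$ such that:

(i) $\beta'$ visits no sign vector at any time $t\le1$;

(ii) $\beta'=\beta$ outside a set $Q$ with $|Q|\le2\kappa^3\log^3s$;

(iii) for each $i\in Q$ there is $t\in(0,1]$ with $i\notin D_t$, $E_t\ge1-\delta$ and
$$t|\beta_i'|=|c_{t,i}|-\delta,\qquad(1-\delta)E_t\le|c_{t,i}|\le t|\beta_i|.$$

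In particular, (iii) gives $1/(2t)\le|\beta'_i|\le|\beta_i|$.

*Proof of Theorem 1(a).* Only necessity remains. Suppose $L(\Sigma)>1$. After changing the signs of some covariates, we may assume that $\mathbf 1$ is inadmissible.

Let $m=M\mathbf 1$ and $\bar m=\|\mathbf 1\|_M^2/s\in[1,\kappa]$. By (3), $\|m\|_2^2\le(1+\tau^2)s\bar m^2$. Hence $\|m-\bar m\mathbf 1\|_2\le\tau\bar m\sqrt s$, and
$$\max_im_i\le B:=\bar m(1+\tau\sqrt s).$$
Take $\beta=B\mathbf 1$ and $\delta=\epsilon/10$. Note that $B\le s$ for large $s$.

Let $d=\mathbf 1-u(t\beta)\in[0,2]^s$. By (4), $\langle x(t\beta),d\rangle\le0$, so
$$\tfrac12tB\|d\|_2^2\le tB\|d\|_1\le\langle m-Md,d\rangle\le\|m\|_2\|d\|_2.$$
Therefore $\|d\|_2\le C_0/t$, where $C_0=2\sqrt{1+\tau^2}/\tau\le2+4/\epsilon$. For $t\ge s^{-1/4}$ and large $s$, (2) now gives
$$\|c_t-m\|_2\le C_0\kappa s^{1/4},\qquad E_t\ge(1-\delta)\bar m.$$
Define
$$D_t=\begin{cases}\{i:|c_{t,i}-m_i|>1\},&t\ge s^{-1/4},\\[2pt] \{i:m_i>s^{1/4}/2\},&t<s^{-1/4}.\end{cases}$$
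Since $\|m\|_2\le\kappa\sqrt s$ and $C_0\ge2$, in both cases $|D_t|\le C_0^2\kappa^2\sqrt s\le s^{3/4}$.

Apply Lemma 3. Let $i\in Q$, and let $t$ be its time from (iii). If $t\ge s^{-1/4}$, then
$$\beta_i'\ge|c_{t,i}|-\delta\ge\max\{m_i-2,\ (1-3\delta)\bar m\}.$$
If $t<s^{-1/4}$, then $\beta'_i\ge s^{1/4}/2\ge\max\{m_i,\bar m\}$. Outside $Q$ we have $\beta_i'=B$. So for every $i$,
$$\max\{m_i-2,\ (1-3\delta)\bar m\}\le\beta_i'\le B.$$
By Lemmas 2 and 3, $\beta'$ visits only $\mathbf 1$. Its spread is at most $(1+\tau\sqrt s)/(1-3\delta)$, which is at most $(1+\epsilon)\tau\sqrt s$ for large $s$. Lemma 1 shows that $\Sigma\notin\mathrm{SR}(R)$. ∎

### A.2 Proofs of auxiliary lemmas for Theorem 1

*Proof of Lemma 2.* Suppose $z=\mathbf 1-2\cdot\mathbf 1_F$, with $F\ne\emptyset$, is visited at a time $t\ge1$. Summing (1) over $F$ gives
$$\sum_{i\in F}\beta_i<\sum_{i\in F}(Mz)_i=\sum_{i\in F}m_i-2\|\mathbf 1_F\|_M^2\le\sum_{i\in F}(m_i-2),$$
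a contradiction. ∎

For Lemma 3 we need three stability properties of $u$.

**Lemma 4.** (i) If $b$ and $b'$ agree outside $Q$, then $\|u(b')-u(b)\|_M\le2\sqrt{\kappa|Q|}$.

(ii) If $b$ and $b'$ agree outside $\{i\}$ and $|b_i'-(Hu(b))_i|\le1$, then $x_i(b')=0$.

(iii) For any $\beta$, the map $t\mapsto u(t\beta)$ is Lipschitz, $\|u(t\beta)\|_M\le t\|\beta\|_2$, and $\|\frac{d}{dt}u(t\beta)\|_M\le\sqrt{\kappa s}/t$ for almost every $t>0$.

*Proof.* (i) Let $d=u(b')-u(b)$, and let $d_Q$ equal $d$ on $Q$ and zero elsewhere. By (4), $d_j(x_j(b')-x_j(b))\ge0$ for all $j$. For $j\notin Q$ this says $d_j(Md)_j\le0$. Hence
$$\|d\|_M^2\le\langle d_Q,Md\rangle\le\|d_Q\|_M\|d\|_M,\tag{5}$$
and $\|d_Q\|_M\le2\sqrt{\kappa|Q|}$.

(ii) Suppose $x_i(b')>0$. Then $u_i(b')=1$, so $d_i\ge0$. By (5), $\|d\|_2^2\le d_i(Md)_i$. Thus either $d=0$ or $(Md)_i\ge d_i$, and in both cases $(Hd)_i\ge0$. It follows that
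$$x_i(b')=b_i'-1-(Hu(b'))_i\le b'_i-1-(Hu(b))_i\le0,$$
a contradiction. The case $x_i(b')<0$ is symmetric.

(iii) The point $u(b)$ is the projection of $M^{-1}b$ onto the cube in the norm $\|\cdot\|_M$. Projections are nonexpansive and $\|M^{-1}\beta\|_M\le\|\beta\|_2$, which gives the first two claims.

For the third, let $u=u(t\beta)$, $u'=u(t'\beta)$ and $d=u'-u$. Optimality gives
$$\langle\beta-Mu/t,\,d\rangle\le0\le\langle\beta-Mu'/t',\,d\rangle.$$
Hence $\|d\|_M^2\le(t'/t-1)\langle Mu,d\rangle$, and so $\|d\|_M\le|t'/t-1|\sqrt{\kappa s}$. ∎

*Proof of Lemma 3.* Set
$$h=\frac1{\kappa^3\log^2s},\qquad N=\lceil h^{-1}\log(2s)\rceil\le2\kappa^3\log^3s,\qquad t_\ell=e^{-\ell h},$$
and let $I_\ell=[t_{\ell+1},t_\ell]$ for $0\le\ell<N$. Call $\ell$ *active* if $E_{t_\ell}\ge1-\delta$. We shrink one coordinate for each active $\ell$.

*Step 1: choice of coordinates.* Fix an active $\ell$, and write $u,c,E$ for $u(t_\ell\beta),c_{t_\ell},E_{t_\ell}$. Let $G=\{i:u_ic_i\ge(1-\delta)E\}$. Since $\sum_iu_ic_i=sE$,
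$$\delta sE\le\sum_{i\in G}u_ic_i\le\sqrt{|G|}\,\|c\|_2\le\sqrt{|G|\kappa sE}.$$
So $G_\ell=G\setminus D_{t_\ell}$ has at least $\delta^2s/(2\kappa)$ elements when $s$ is large.

For $i\in G_\ell$, the numbers $u_i$ and $c_i$ have the same sign, and $|c_i|\ge(1-\delta)E>\delta$. By (4), $t_\ell\beta_i=c_i+x_i(t_\ell\beta)$ has that sign too, and $|c_i|\le t_\ell|\beta_i|$.

Choose $i_\ell$ uniformly from $G_\ell$, independently over the active $\ell$. For $i=i_\ell$, replace $\beta_i$ by
$$\beta'_i=(c_i-\delta\operatorname{sign}c_i)/t_\ell.$$
If an index is chosen more than once, use the smallest $\ell$. The resulting $\beta'$ has the signs of $\beta$ and satisfies (ii) and (iii).

*Step 2: times outside the active intervals.* For $t\le t_N\le1/(2s)$, Lemma 4(iii) gives $\|u(t\beta')\|_M\le\sqrt s/2$. For inactive $\ell$ and $t\in I_\ell$, parts (i) and (iii) of Lemma 4 give
$$\|u(t\beta')\|_M\le\sqrt{(1-\delta)s}+h\sqrt{\kappa s}+2\sqrt{\kappa N}<\sqrt s$$
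for large $s$. Every sign vector has $\|z\|_M\ge\sqrt s$, so none is visited at these times.

*Step 3: active intervals.* Fix an active $\ell$, with $u$ and $c$ as in Step 1. Let $\beta^{(\ell)}$ be obtained from $\beta$ by making all the replacements except the $\ell$th. It is independent of $i_\ell$. Define
$$\Delta_i=h|c_i|+\sup_{t\in I_\ell}\big|\big(Hu(t\beta^{(\ell)})-Hu\big)_i\big|,\qquad i\in[s].$$
Bound the supremum by its value at $t_\ell$ plus the integral of the absolute derivative over $I_\ell$. Minkowski's inequality, (2) and Lemma 4 then give
$$\|\Delta\|_2\le h\kappa\sqrt s+2\kappa\sqrt N+h\kappa\sqrt s.$$
So at most $8\kappa^2(h^2s+N)/\delta^2$ indices have $\Delta_i>\delta$.

Call $\ell$ *bad* if $\Delta_{i_\ell}>\delta$ or if $i_\ell$ equals another chosen index. Conditioning on the other choices and taking a union bound, the probability that some $\ell$ is bad is at most
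$$N\cdot\frac{2\kappa}{\delta^2s}\Big(\frac{8\kappa^2(h^2s+N)}{\delta^2}+N\Big)=O\Big(\frac1{\delta^4}\Big(\frac1{\log s}+\frac{\kappa^9\log^6s}{s}\Big)\Big).$$
This tends to zero, so we can fix an outcome with no bad $\ell$.

Then $\beta'$ and $\beta^{(\ell)}$ differ only at $i=i_\ell$. Recall that $c_i=u_i+(Hu)_i$. For every $t\in I_\ell$,
$$\big|t\beta_i'-(Hu(t\beta^{(\ell)}))_i\big|\le|t_\ell\beta_i'-(Hu)_i|+\Delta_i=|u_i-\delta\operatorname{sign}u_i|+\Delta_i\le1.$$
By Lemma 4(ii), $x_i(t\beta')=0$ throughout $I_\ell$. This proves (i). ∎

### A.3 Proof of Theorem 2

*Proof of part (a).* By monotonicity we may assume $R=s^\alpha$ with $\alpha\le1$. Fix $\alpha'\in(1/(2J),\alpha)$ and let $\rho=s^{-2\alpha'}$.

Let $\Sigma\in\mathrm{SR}(R)$, and choose $w=w_k$ with $\|w\|_1=L=L(\Sigma)$. Let $W(y)$ be the sum of the $\lfloor y\rfloor$ largest values of $|w_i|$. We claim that, uniformly in $\Sigma$ and $y\in[0,s]$,
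$$W(y)\le1+2W(\rho y)+o(1)L.\tag{6}$$
Since $\rho^Js<1$, applying (6) $J$ times from $y=s$ gives $L\le(2^J-1)(1+o(1)L)$, which proves (a).

To prove (6), we may assume $y\ge1$. Let $T$ index the $\lfloor y\rfloor$ largest $|w_i|$. The rows of $M$ have Euclidean norm at most $\kappa$. By Hoeffding's inequality there is a vector $\xi$, equal to $0$ on $T$ and $\pm1$ elsewhere, with $\|M\xi\|_\infty\le2\kappa\sqrt{\log s}$. Replacing $\xi$ by $-\xi$ if necessary, assume $\langle w,\xi\rangle\ge0$. Let $\sigma$ equal $\operatorname{sign}w$ on $T$ and $\xi$ elsewhere, so that $\langle w,\sigma\rangle\ge W(y)$.

Apply Lemma 3 to $\beta=R\sigma/2$ with $\delta=1/10$, letting every $D_t$ index the $\lfloor s^{3/4}\rfloor$ largest $|w_i|$. Then $1/2\le|\beta'_i|\le R/2$ for all $i$, and
$$\sum_{i\in Q}|w_i|\le|Q|L/\lfloor s^{3/4}\rfloor=o(1)L.$$
Since $\beta'\in\Gamma_R$, it visits an admissible $z$, necessarily at a time $t>1$.

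Let $F=\{i\notin Q:z_i\ne\sigma_i\}$. For $i\in F$, (1) gives $|(Mz)_i|>R/2$, so $|(M(z-\xi))_i|\ge R/4$ for large $s$. The vector $z-\xi$ is supported on $T\cup F\cup Q$. Hence
$$|F|R^2/16\le\kappa^2\|z-\xi\|_2^2\le4\kappa^2(y+|F|+|Q|).$$
As $|Q|=O(\log^3s)$, this implies $|F|\le\rho y$ for large $s$. Finally,
$$1\ge\langle w,z\rangle\ge\langle w,\sigma\rangle-2\sum_{i\in F\cup Q}|w_i|\ge W(y)-2W(\rho y)-o(1)L.\qquad∎$$

The lower bounds use block designs. Partition $S$ into a fixed number of blocks $B_0,B_1,\dots$ of sizes $n_0\ge n_1\ge\cdots$, and let $\bar z_j$ be the average of $z$ over $B_j$. Given numbers $\theta_{jl}$ for $l<j$, put
$$\phi_j(z)=\sum_{l<j}\theta_{jl}\bar z_l.$$
In particular $\phi_0=0$.

**Lemma 5.** Suppose that $\theta_{jl}\sqrt{n_j/n_l}\to0$ for all $l<j$ as $s\to\infty$. Then there are correlation matrices $\Sigma_{SS}$ with $\|\Sigma_{SS}-I\|_{\rm op}\to0$ such that, for large $s$ and $M=\Sigma_{SS}^{-1}$, the vector $\beta$ visits $z$ at time $t$ whenever
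$$z_i\big(t\beta_i-\phi_j(z)\big)\ge2\qquad\text{for all }j\text{ and all }i\in B_j.\tag{7}$$

*Proof.* Let $K$ be the symmetric matrix with zero diagonal blocks and with entries $\theta_{jl}/n_l$ on $B_j\times B_l$ for $l<j$. Then $\gamma=\|K\|_{\rm op}\to0$.

As in covariance selection (Dempster, 1972), maximize $\log\det M-\operatorname{tr}M$ over positive definite $M=D+K$ with $D$ diagonal. The choice $D=I$ is feasible, and the objective tends to $-\infty$ at the boundary and at infinity. So a maximizer exists, and stationarity says that $\Sigma_{SS}=M^{-1}$ has unit diagonal.

Now $D_{ii}=M_{ii}\ge1/(M^{-1})_{ii}=1$, so $M\succeq(1-\gamma)I$. The identity $1=D_{ii}+(K\Sigma_{SS})_{ii}$ then gives $|D_{ii}-1|\le\gamma/(1-\gamma)$. Hence $\|\Sigma_{SS}-I\|_{\rm op}\to0$. For $i\in B_j$,
$$(Mz)_i-\phi_j(z)=D_{ii}z_i+\sum_{l>j}\theta_{lj}\frac{n_l}{n_j}\bar z_l.$$
This has modulus $1+o(1)<2$, so (7) implies (1). ∎

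Scale $\beta\in\Gamma_R$ so that $1\le|\beta_i|\le R$, and let $t\ge4$. Since $\phi_j$ depends only on earlier blocks, we can build $z$ one block at a time. Either of the following moves ensures (7) on $B_j$.

- If $|\phi_j|\le t/2$, *keep* the block: set $z=\operatorname{sign}\beta$ on $B_j$.
- If $|\phi_j|\ge2Rt$, *force* the block: set $z=-\operatorname{sign}\phi_j$ on $B_j$.

Block $B_0$ is always kept.

*Proof of part (b).* Let $\omega=s^{1/(2J^2)}/R\to\infty$, $\Phi=\omega^{1/4}R^J$ and $q=\lceil\omega R^{2J}\rceil$. Take $n_j=q^{J-j}\lceil\sqrt\omega\rceil$ for $1\le j\le J$, and put the remaining indices in $B_0$. Then $qn_1=o(s)$ and $\Phi/\sqrt q\to0$. So Lemma 5 applies with $\theta_{jl}=\Phi a_l$, where $a_l=2^{J-l}$.

Write $\pi_j=\sum_{l\le j}a_l\bar z_l$ and $\pi_{-1}=0$, so that $\phi_j=\Phi\pi_{j-1}$. A forced block thus takes the sign opposite to the running sum. Let $t_r=4(4R)^r$ for $0\le r\le J$, so that $2Rt_r=t_{r+1}/2$. Let $\eta=t_J/(2\Phi)\to0$.

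We first show that, at one of the times $t_r$, every block can be kept or forced. Define $z^*$ block by block, taking $z^*=\operatorname{sign}\beta$ on $B_j$ if $|\phi_j(z^*)|<t_J/2$, and $z^*=-\operatorname{sign}\phi_j(z^*)$ otherwise. If the first case always occurs, then all blocks are kept at time $t_J$.

Otherwise, at most $J-1$ of the numbers $|\phi_1(z^*)|,\dots,|\phi_J(z^*)|$ are below $t_J/2$. So one of the $J$ intervals $(t_r/2,t_{r+1}/2)$, $0\le r<J$, contains none of them. Take $t=t_r$. The construction at time $t$ reproduces $z^*$ until it first meets a block $B_l$ with $t_{r+1}/2\le|\phi_l|<t_J/2$, if there is one.

That block is forced. Since $|\pi_{l-1}|<\eta$, we get $|\pi_l|\in[a_l-\eta,a_l]$. Inductively, for $j>l$ we have $|\phi_j|\ge\Phi(1-\eta)\ge t_J/2$. So $B_j$ is forced, and $|\pi_j|=|\pi_{j-1}|-a_j\in[a_j-\eta,a_j]$. The construction therefore completes.

The visited vector satisfies $|\pi_j|\le a_j+\eta$ for all $j$. Indeed, a kept block has $|\pi_{j-1}|\le\eta$. A forced block has $|\pi_j|=\big||\pi_{j-1}|-a_j\big|$, and $|\pi_{j-1}|\le2a_j+\eta$ by induction. In particular $|\pi_J|\le1+\eta$.

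Let $w_i=a_j/((1+2\eta)n_j)$ for $i\in B_j$. Then $|\langle w,z\rangle|<1$ for the visited vector, while $\|w\|_1\to2^{J+1}-1$ and $\|w\|_2\to0$. Adjoining $w$ gives the required designs. ∎

*Proof of part (c).* Let $\Phi=(Rs^{1/4})^{1/2}$, so that $R=o(\Phi)$ and $\Phi=o(s^{1/4})$. Use four blocks with $n_1=\lceil\sqrt s\rceil$ and $n_2=n_3=1$, and set
$$\phi_1=\Phi\bar z_0,\qquad\phi_2=\Phi(\bar z_1+\phi_1),\qquad\phi_3=\Phi(\bar z_1-\phi_1).$$
Lemma 5 applies. Define $v$ by $\langle v,z\rangle=2\bar z_0+\bar z_1+(\bar z_2+\bar z_3)/2$. Then $\|v\|_1=4$ and $\|v\|_2^2\to1/2$. For large $s$ there are three cases.

1. Suppose $|\phi_1|\ge8R$. Take $t=4$ and force $B_1,B_2,B_3$. The numbers $\phi_2$ and $\phi_3$ have opposite signs, so $\langle v,z\rangle=2\bar z_0-\operatorname{sign}\bar z_0\in[-1,1]$.

2. Suppose $2\le|\phi_1|<8R$. Take $t=2|\phi_1|$ and keep $B_1$. The numbers $\phi_2$ and $\phi_3$ have opposite signs and modulus at least $\Phi|\phi_1|/2\ge2Rt$. Forcing both blocks gives $\bar z_2+\bar z_3=0$.

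3. Suppose $|\phi_1|<2$. Keep $B_1$, and choose $t\in[4,13]$ with $|t\beta_i-\phi_j|\ge2$ on both singleton blocks. This is possible because each singleton excludes an interval of length at most $4$. Setting $z_i=\operatorname{sign}(t\beta_i-\phi_j)$ on them gives (7). If $|\bar z_1|>13R/\Phi$, then at least one singleton has sign opposite to $\bar z_1$. So in any event $|\bar z_1+(\bar z_2+\bar z_3)/2|\le1+13R/\Phi$.

In the last two cases $|\bar z_0|<8R/\Phi$. Hence $|\langle v,z\rangle|\le1+29R/\Phi$ in all three. Adjoin $w=v/(1+30R/\Phi)$. ∎

### A.4 Proof of Theorem 3

For $a\in\{1,2,3\}$, let $z^a=\mathbf 1-2e_a$. We construct a design in which every positive $\beta$ visits one of $z^1,z^2,z^3$. Below, $a$ and $b$ range over $\{1,2,3\}$, and $N$ is a large absolute constant.

*The design.* Define $3\times3$ matrices $A,Z,G$ as follows. The matrix $A$ has unit diagonal and off-diagonal entries $-2/5$. Let $Z_{ab}=z^a_b$ and $G_{ab}=2ab+1\{a=b\}$. Both $A$ and $G$ are positive definite. So for large $N$ there is a nondegenerate centered Gaussian vector $(X_1,X_2,X_3,V_1,V_2,V_3)$ with covariance
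$$\begin{pmatrix}A&Z\\Z&NG\end{pmatrix}.$$
Put
$$c_{ab}=\tfrac12(N^{a+1}-NG_{ab}),\qquad d_a=\sum_bc_{ab}-N^{a+1},\qquad U_a=\frac1{d_a}\Big(\sum_bc_{ab}X_b-V_a\Big).$$
Then
$$\operatorname{cov}(U_a,V_b)=\frac1{d_a}\Big(\sum_{b'}c_{ab'}-2c_{ab}-NG_{ab}\Big)=1.$$
As $N\to\infty$, $U_a-(X_1+X_2+X_3)\to0$ in $L^2$, so $\operatorname{var}U_a\to3/5$. Take $N$ large enough that $c_{ab}>0$, $d_a>0$ and $\operatorname{var}U_a<1$.

Split $\{4,\dots,s\}$ into three groups of sizes $n_a\ge2$. In group $a$, let $X_i=U_a+\nu_i$. Here the $\nu_i$ are exchangeable centered Gaussians that sum to zero over the group and have variance $1-\operatorname{var}U_a$. They are independent across groups and independent of the earlier variables. All $X_i$ now have unit variance, and $U_a$ is the average of group $a$.

*The visits.* We have $V_a=\langle c^a,X_S\rangle$, where $c^a$ equals $c_{ab}$ at each $b\le3$, equals $-d_a/n_a$ on group $a$, and vanishes elsewhere. Also $\operatorname{cov}(X_S,V_a)=z^a$. Hence $Mz^a=c^a$ for $M=\Sigma_{SS}^{-1}$.

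For positive $\beta$, condition (1) for $z^a$ is automatic at the coordinates $i>3$. So $\beta$ visits $z^a$ if and only if
$$\frac{\beta_b}{\beta_a}>\frac{c_{ab}}{c_{aa}}=1+\frac{G_{aa}-G_{ab}}{N^a-G_{aa}}\qquad\text{for both }b\ne a.\tag{8}$$
Suppose that no $z^a$ is visited. For each $a$, choose $b(a)\ne a$ violating (8). The map $a\mapsto b(a)$ has a cycle. Along it the left sides of (8) multiply to $1$, so the right sides multiply to at least $1$.

Let $a$ be the smallest index on the cycle. Then $b(a)>a$, so $G_{aa}-G_{a\,b(a)}\le1-2a\le-1$. The other factors are $1+O(N^{-a-1})$. The product is therefore at most $1-N^{-a}+O(N^{-a-1})<1$ for large $N$, a contradiction.

The standard deviation of $\sum_{i\in S}X_i$ is at most $\sqrt{3/5}+(s-3)<s-1$. So we may adjoin $w=\mathbf 1/(s-1)$. Only $\pm\mathbf 1$ are inadmissible, and as in Example 1 we get $\Sigma\in\mathrm{SR}(\infty)$ with $L(\Sigma)>1$.

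*The condition number.* For $v\in\mathbb R^s$, let $y_a$ be the sum of $v$ over group $a$. The covariance of $(X_1,X_2,X_3,U_1,U_2,U_3)$ is nonsingular and does not depend on $s$. So for an absolute constant $c>0$,
$$v^T\Sigma_{SS}v\ge c\sum_{b\le3}v_b^2+c\sum_a\Big(y_a^2+\sum_{i\in\text{group }a}v_i^2-\frac{y_a^2}{n_a}\Big)\ge c\|v\|_2^2.$$
The largest eigenvalue is at most $\operatorname{tr}\Sigma_{SS}=s$. ∎

### A.5 Proof of Proposition 1

Scale $M$ as in Section A.1.

(a) Suppose $L(\Sigma)>1$. As before, we may assume that $\mathbf 1$ is inadmissible. Let $m=M\mathbf 1$ and $y=m-\frac{\kappa+1}2\mathbf 1$. Then $\|y\|_2\le\frac{\kappa-1}2\sqrt s$ and $m_i-2\le y_i-\frac12$.

Take $\beta_i=\max\{m_i-2,\frac34\}$. Its spread is at most $\max\{1,\frac23(\kappa-1)\sqrt s\}\le R$. Since $y_i-\frac54\le y_i^2/5$, we have $\beta_i\le\frac34+y_i^2/5$, and so $\|\beta\|_1<s$.

If $\beta$ visits $z$ at time $t$, summing (1) gives $t\|\beta\|_1>\|z\|_M^2\ge s$. Hence $t>1$, and Lemma 2 forces $z=\mathbf 1$. So $\Sigma\notin\mathrm{SR}(R)$.

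(b) Suppose $\beta$ visits $z$ at time $t$, and let $x=t\beta-Mz$. By (1) and (3),
$$t\|\beta\|_1\le\|x\|_1+\sqrt s\,\|Mz\|_2\le\sqrt{1+\tau^2}\,\big(\|x\|_1+\|z\|_M^2\big)=\sqrt{1+\tau^2}\;t\langle\beta,z\rangle.$$
If $\Sigma\in\mathrm{SR}(\infty)$, apply this to $\beta=w_k+\epsilon\operatorname{sign}w_k$ and an admissible $z$ that it visits. This gives $\|w_k\|_1\le\sqrt{1+\tau^2}\,(1+\epsilon s)$. Let $\epsilon\to0$. ∎
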